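# Fairness interventions under imperfect group information control mutual information and nothing else

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness interventions are often run with a proxy in place of the protected attribute. Awasthi, Kleindessner and Morgenstern showed that for two groups and suitable proxies, equalized odds postprocessing still does not increase the bias of a classifier. We determine what such a guarantee can say for any number of groups, any score, and any method that equalizes across the values of a conditionally independent proxy. The mutual information between the score and the true attribute never increases, and our main result is that this is the only constraint. Once groups may be divided into subgroups, finitely many interventions turn any score into any fully supported score of smaller mutual information. Consequently, under two mild conditions, a measure of bias is guaranteed not to increase if and only if it is a nondecreasing function of mutual information. No additivity, convexity or smoothness is assumed. For the original postprocessing method, three groups already force a corresponding uniqueness.

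## 1 INTRODUCTION

Methods for group fairness need to know who belongs to which group. In practice they often receive something else: an attribute predicted from a surname, a privatized report, or a coarse category that merges several groups. The practitioner can verify that the output is fair for this proxy. She would like to know whether it has become fairer for the true groups.

Awasthi et al. (2020) gave such a guarantee for the equalized odds (EO) postprocessing method of Hardt et al. (2016). Their result concerns two groups and a binary classifier, with the true attribute available in the test phase. If the proxy is conditionally independent of the classifier and its two error rates sum to at most one, the gap between the groups does not grow. They asked about other methods, about more groups, and about an attribute that is also corrupted in the test phase.

These extensions raise a prior question. There are many inequivalent ways to quantify the bias of a score across several groups, such as the largest gap, the average gap, or a divergence. *Which of them can an intervention based on a proxy be trusted not to increase?*

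Our main contribution is to answer this question. An elementary argument shows that the mutual information between the score and the true attribute cannot increase (Theorem 1). We prove the converse: any strict decrease of mutual information, toward a fully supported target, can be carried out exactly by finitely many interventions, each perfectly fair for its own proxy (Theorem 2). It follows that the measures of bias that admit a guarantee are precisely the nondecreasing functions of mutual information (Theorem 3).

To illustrate, suppose that two large groups are accepted at rates 55% and 45%, and that a minority forming 0.7% of the population is accepted at rate 50%. A sequence of such interventions can close the gap between the large groups and leave the minority with an acceptance rate of one in a million.

Theorem 2 uses many subgroups and specially designed interventions. To complement it, we show that three groups and the unmodified method of Hardt et al. already single out one homogeneous measure, the weighted standard deviation of the group rates (Theorem 4). We also study the error. For scores that are calibrated within groups, equalizing for a label-independent proxy never costs more than equalizing for the true attribute (Proposition 1).

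## 2 EQUALIZED ODDS INTERVENTIONS

We work with distributions rather than samples, and all variables take finitely many values. Let $Y$ be the label, $A\in\{1,\dots,k\}$ the true attribute and $S$ a given score. The score may be a binary prediction, a risk category or a representation. We assume $\Pr[Y=y,A=a]>0$ for all $y,a$. Distributions are row vectors and kernels are row-stochastic matrices. We write $I_y$ for mutual information conditional on $Y=y$, and $\mathrm{KL}$ for relative entropy.

Let $B$ be any variable and let $(K_b)$ be a family of kernels. It produces a *derived score* $W$ by applying $K_B$ to $S$ with fresh randomness. We call the family *fair for $B$* if

$$W\perp B\mid Y. \tag{1}$$

For binary $S$, $W$ and $Y$, the method of Hardt et al. solves a linear program to find the fair family of least error. Condition (1) also covers randomized group thresholds and multiclass postprocessing. With constant $Y$ it is demographic parity, the goal of distribution repair (Feldman et al., 2015).

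## 3 ANALYSIS UNDER AN IMPERFECT ATTRIBUTE

### 3.1 Noise Models

The training data contain a proxy $B$, whose range need not be that of $A$. We keep the conditional independence assumption of Awasthi et al. and place no bound on the amount of noise.

**Assumption I.** $B\perp S\mid (A,Y)$.

An *intervention* takes one of two forms.

- **Proxy model.** We choose kernels $(K_b)$ that are fair for $B$. In the test phase we apply $K_B$.
- **Imputation model.** In the training phase we draw $A_{\mathrm c}$ from $\Pr[A=\cdot\mid B,Y]$ with fresh randomness, and choose kernels $(K_a)$ that are fair for $A_{\mathrm c}$. In the test phase we apply $K_A$.

The second is the protocol of Awasthi et al., for an attribute imputed by sampling from its posterior. In both models $W$ denotes the output of the test phase.

If $B$ is a function $b(A)$ of the attribute, Assumption I holds automatically. Moreover, every intervention in the proxy model is then also one in the imputation model. Indeed, $b(A_{\mathrm c})=b(A)$, so the kernels $K_{b(a)}$ are fair for $A_{\mathrm c}$ and give the same output.

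### 3.2 Bias of the Derived Score under Perturbation

**Theorem 1** (Mutual information does not increase). *Under Assumption I, every intervention in either model satisfies, for all $y$,*

$$I_y(W;A)\le I_y(S;A)-I_y(S;B). \tag{2}$$

*Without Assumption I, and for $W$ derived from $(S,B)$ by arbitrary kernels,*

$$I_y(S;A)-I_y(W;A)\ \ge\ I_y(S;B)-I_y(W;B)-I_y(S;B\mid A). \tag{3}$$

By (3), the true improvement is at least the improvement observed on the proxy, less the violation of Assumption I.

Our main theorem is the converse. It concerns a single class, so the label does not appear. Formally, one may take $Y$ independent of all other variables.

**Theorem 2** (Mutual information is the only constraint). *Let $S$ and $S'$ be scores such that $\Pr[S'=s\mid A=a]>0$ for all $s,a$ and*

$$I(S';A)<I(S;A).$$

*Then there are a finite-valued variable $U$, independent of $(A,S)$, and scores $S=S_0,S_1,\dots,S_T$ with the following properties, where $G=(A,U)$.*

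1. *For each $t\ge1$ there is a proxy $B_t$, a function of $G$, such that $S_t$ is derived from $(S_{t-1},B_t)$ and $S_t\perp B_t$.*
2. *$\Pr[S_T=\cdot\mid G=(a,u)]=\Pr[S'=\cdot\mid A=a]$ for all $a,u$.*

The variable $U$ divides each group into subgroups that are treated identically at the beginning and at the end. With $G$ as the true attribute, each step satisfies Assumption I and is an intervention in both models.

Positivity cannot be dropped. If all groups give positive probability to the same scores, then this remains true after each step.

The interventions need not cost any accuracy. One can append to the score a component that depends only on $Y$ and independent noise, and leave it untouched. Every step then retains all information about the label.

A *bias measure* assigns a value $\Phi(S;A)\in[-\infty,\infty]$ to each joint distribution of a score and an attribute, subject to two conditions.

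- **(M1)** Dividing groups into identically treated subgroups does not change the value. That is, $\Phi(S;G)=\Phi(S;A)$ if $A$ is a function of $G$ and $S\perp G\mid A$.
- **(M2)** For fixed group probabilities and a fixed set of scores, $\Phi$ is lower semicontinuous in the distributions $\Pr[S=\cdot\mid A=a]$.

One example is the largest total variation distance between two groups, which extends the bias of Awasthi et al. Others are the average distance of a group from the population and the $\chi^2$-information.

Call $\Phi$ *safe* in a model if no intervention in that model increases it, conditional on any $Y=y$, for any distribution satisfying Assumption I.

**Theorem 3** (Characterization of safe measures). *For a bias measure $\Phi$ the following are equivalent:*

1. *$\Phi$ is safe in the proxy model.*
2. *$\Phi$ is safe in the imputation model.*
3. *There is a nondecreasing function $g$ with $\Phi(S;A)=g(I(S;A))$ for all $(S,A)$.*

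Theorem 3 lets the number of groups and the method vary. The next result fixes both. Let $S,W,Y\in\{-1,+1\}$, fix a class $y$, and put $\pi_a=\Pr[A=a\mid Y=y]$. The *disparity vector* of $S$ has entries

$$x_a=\Pr[S=1\mid Y=y,A=a]-\Pr[S=1\mid Y=y].$$

It lies in $\mathcal H=\{x:\sum_a\pi_ax_a=0\}$. We give $\mathcal H$ the inner product $\langle x,v\rangle=\sum_a\pi_ax_av_a$ and the corresponding norm $\|x\|_\pi$.

**Theorem 4** (Three groups and the original method). *Fix positive group probabilities $\pi$, and consider the proxy model under Assumption I.*

1. *No intervention increases $\|x\|_\pi$.*
2. *Let $k\ge3$, and let $\Psi:\mathcal H\to[0,\infty)$ be continuous with $\Psi(cx)=c\,\Psi(x)$ for $c>0$. If the method of Hardt et al., run with a binary proxy, never increases $\Psi$, then $\Psi$ is a multiple of $\|\cdot\|_\pi$.*

For two groups, $\|x\|_\pi$ is a multiple of the gap. So when the proxy is also used in the test phase, the gap does not grow however noisy the proxy is. For three or more groups, the largest gap and the average gap can both grow. Theorems 3 and 4 are consistent, since for small disparities mutual information is proportional to $\|x\|_\pi^2$ to leading order.

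### 3.3 Error of the Derived Score under Perturbation

Awasthi et al. observed that corrupting the attribute usually does not raise the error, although it can. In the proxy model there is a simple sufficient condition.

**Assumption II.** $Y\perp A\mid S$ and $B\perp(S,Y)\mid A$.

The first part holds for scores that are calibrated within groups.

**Proposition 1** (Error with the proxy vs. error with the true attribute). *Under Assumption II, for any loss function of $(W,Y)$, the least expected loss of an intervention in the proxy model is at most that of any family of kernels that is fair for $A$.*

All proofs are in Appendix A.2.

### 3.4 Intuition behind Theorem 2

The standing of a subgroup is described by its score distribution $P$ relative to the distribution $Q$ of the population. Suppose one value of the proxy pools subgroups with distributions $P_j$, weights $m_j$ and mean $\bar P$. An intervention makes this pool look like the population, so each subgroup is afterwards measured against $\bar P$ instead of $Q$. Now

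$$\sum_j m_j\mathrm{KL}(P_j\|Q)=\sum_j m_j\mathrm{KL}(P_j\|\bar P)+\mathrm{KL}(\bar P\|Q).$$

If $\bar P$ is within $\epsilon$ of $Q$, individual standings change by order $\epsilon$, while the total falls only by order $\epsilon^2$. Thus about $1/\epsilon$ interventions can move a fixed amount of disparity between subgroups and lose almost none of it.

The work lies in showing that no other quantity obstructs these transfers, and that the target can be reached exactly in finitely many steps.

## 4 RELATED WORK

**Fairness with Limited Information about the Attribute.** The closest work is Awasthi et al. (2020), from which we take the question and Assumption I. Gupta et al. (2018) studied interventions on proxy groups. Lamy et al. (2019) and Mozannar et al. (2020) related proxy fairness to true fairness for predictors that ignore the attribute. The latter also showed that exact fairness need not transfer when the predictor uses the proxy. Celis et al. (2021) and Bharti et al. (2023) modify the intervention using quantitative knowledge of the noise.

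It is known that fairness for coarse groups can hide unfairness for subgroups (Kearns et al., 2018), and that correcting for one attribute can disturb another (Hu et al., 2023). Theorem 2 determines how far such effects can go.

**Mutual Information as a Measure of Bias.** Mutual information has been used as a fairness criterion since Kamishima et al. (2012); see Xu (2026) for recent work on its conditional version. Inequality (3) follows from the chain rule and may be folklore. Axiomatic characterizations of mutual information include Fullwood (2021), who assumes strong additivity, and Frankel and Volij (2011), who impose a separability axiom on segregation orderings. Theorem 3 needs neither.

Our Lemma 1 is a version, without regularity assumptions, of two known facts. Divergences minimized by the mean are Bregman divergences (Savage, 1971; Banerjee et al., 2005). On three or more letters, a Bregman divergence invariant under sufficient statistics is a multiple of relative entropy (Jiao et al., 2014; see also Fischer, 1972).

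**Conversion Theorems.** Reasoning by many nearly reversible steps comes from thermodynamics (Lieb and Yngvason, 1999). The use of catalysts and the Hahn–Banach theorem follows the theory of resource convertibility (Fritz, 2017). Müller (2018) proved a result of similar form, in which free energy alone governs a different class of operations. The proof of Theorem 4 uses the repeated projections of Aharonov and Vardi (1980).

## 5 EXAMPLES

We give two examples that can be checked by hand.

**One Run of the Original Method.** Let $Y$ be a fair coin independent of $A$, and take four groups with probabilities $(0.45,0.05,0.45,0.05)$. Let the true positive rates be $(0.8,0.7,0.7,0.8)$, and let the false positive rates be lower by $0.5$. The proxy merges the first two groups and the last two.

By the computation in the proof of Theorem 4, the method of Hardt et al. yields the disparity vector $(0.01,-0.09,-0.01,0.09)/1.08$. The largest gap rises from $1/10$ to $1/6$, while $\|x\|_\pi$ falls from $1/20$ to $1/36$.

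**Moving a Disparity onto a Minority.** Take group probabilities $(0.4965,0.4965,0.007)$ and acceptance rates $(0.55,0.45,0.5)$. Pinsker's inequality gives $I(S;A)\ge0.993\cdot2\cdot0.05^2>0.0049$. For the target rates $(0.5,0.5,10^{-6})$ we have $I(S';A)\le0.007\log2<0.0049$. Theorem 2 therefore gives the transformation described in Section 1.

## 6 DISCUSSION

Interventions based on a conditionally independent proxy come with a guarantee for mutual information, and essentially for no other measure. Mutual information weights groups by their size. A guarantee for the worst-treated group therefore requires further knowledge about the groups, the proxy or the method.

Several questions remain. Theorem 2 is an existence result and gives no bound on the number of subgroups or rounds. For a fixed number of groups and general scores, we have not described all safe measures. Our measures are evaluated one class at a time, and it would be interesting to characterize the transformations of all classes jointly. Finally, Proposition 1 concerns the proxy model and does not settle the error question in the model of Awasthi et al.

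## References

- Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 1980.
- P. Awasthi, M. Kleindessner and J. Morgenstern. Equalized odds postprocessing under imperfect group information. *AISTATS*, 2020.
- A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory*, 2005.
- B. Bharti, P. Yi and J. Sulam. Estimating and controlling for equalized odds via sensitive attribute predictors. *NeurIPS*, 2023.
- L. E. Celis, L. Huang, V. Keswani and N. K. Vishnoi. Fair classification with noisy protected attributes: a framework with provable guarantees. *ICML*, 2021.
- M. Feldman, S. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.
- P. Fischer. On the inequality $\sum p_if(p_i)\ge\sum p_if(q_i)$. *Metrika*, 1972.
- D. Frankel and O. Volij. Measuring school segregation. *J. Economic Theory*, 2011.
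- T. Fritz. Resource convertibility and ordered commutative monoids. *Math. Struct. Comput. Sci.*, 2017.
- J. Fullwood. An axiomatic characterization of mutual information. arXiv:2108.12647, 2021.
- M. Gupta, A. Cotter, M. Milani Fard and S. Wang. Proxy fairness. arXiv:1806.11212, 2018.
- M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NIPS*, 2016.
- F. Hu, P. Ratz and A. Charpentier. A sequentially fair mechanism for multiple sensitive attributes. arXiv:2309.06627, 2023.
- J. Jiao, T. Courtade, A. No, K. Venkat and T. Weissman. Information measures: the curious case of the binary alphabet. *IEEE Trans. Inf. Theory*, 2014.
- T. Kamishima, S. Akaho, H. Asoh and J. Sakuma. Fairness-aware classifier with prejudice remover regularizer. *ECML PKDD*, 2012.
- M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering. *ICML*, 2018.
- A. Lamy, Z. Zhong, A. K. Menon and N. Verma. Noise-tolerant fair classification. *NeurIPS*, 2019.
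- E. Lieb and J. Yngvason. The physics and mathematics of the second law of thermodynamics. *Physics Reports*, 1999.
- H. Mozannar, M. Ohannessian and N. Srebro. Fair learning with private demographic data. *ICML*, 2020.
- M. Müller. Correlating thermal machines and the second law at the nanoscale. *Physical Review X*, 2018.
- L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- S. Xu. Separation-utility Pareto frontier: an information-theoretic characterization. arXiv:2602.04408, 2026.

## A APPENDIX

### A.1 List of Random Variables

| Variable | Meaning |
|---|---|
| $Y$ | label |
| $A$ | true attribute |
| $B$, $A_{\mathrm c}$ | proxy, imputed attribute |
| $S$, $W$, $S'$ | given, derived and target score |
| $U$, $G=(A,U)$ | subgroup index, refined attribute |

### A.2 Proofs

We first set up a calculus for the standing of subgroups and prove three lemmas about it. The proof of Theorem 2 translates the calculus into interventions.

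**Types.** Let $P,Q$ be distributions on a finite set, where $Q$ has positive rational entries. The *type* $[P\|Q]$ is the distribution of the ratio $P(s)/Q(s)$ under $s\sim Q$. It determines $\mathrm{KL}(P\|Q)$. A type is *rational* if $P$ also has positive rational entries. The *trivial* type is $\mathbf 0=[Q\|Q]$.

If $nQ$ is integral, the *$n$-profile* of the type is the vector $p\in\mathbb R^n$ that lists $P(s)/(nQ(s))$ exactly $nQ(s)$ times, for each $s$. The type determines $p$ up to permutation. Also $[P\|Q]=[p\|u_n]$, where $u_n$ is the uniform distribution.

**Moves.** A *mixture* is a finite formal sum $\mu=\sum_jm_j\tau_j$ of types with real weights $m_j\ge0$. Its *mass* is $\sum_jm_j$, and $\mathrm{KL}(\mu)=\sum_jm_j\mathrm{KL}(\tau_j)$. It is *rational* if its types are. A *move* replaces a part of a mixture according to

$$\sum_jm_j[P_j\|Q]\ \longrightarrow\ \sum_jm_j[P_jK\|\bar PK],\qquad \bar P=\frac{\sum_jm_jP_j}{\sum_jm_j}. \tag{4}$$

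Here $K$ is any kernel for which $\bar PK$ is positive and rational. It is the identity unless stated otherwise.

Write $\mu\to\nu$ if finitely many moves lead from $\mu$ to $\nu$. This relation preserves mass and is compatible with sums and positive multiples. A constant kernel gives $\tau\to\mathbf 0$, which we call *erasing*. Scaling by $1/N$ and repeating $N$ times shows that

$$\mu+\kappa\to\nu+\kappa\quad\Longrightarrow\quad\mu+\kappa/N\to\nu+\kappa/N\qquad(N\in\mathbb N). \tag{5}$$

**Lemma 1.** *Let $D$ be a real function on rational types with $D(\mathbf 0)=0$. Suppose that*

$$\sum_jm_jD[P_j\|Q]\ \ge\ \sum_jm_jD[P_j\|\bar P] \tag{6}$$

*for all positive rational distributions $P_j,Q$ and all rational convex weights $m_j$. Then $D=c\cdot\mathrm{KL}$ for some $c\ge0$.*

**Proof.** In this proof all score distributions are positive and rational, and all weights are rational. With a single term, (6) gives $D\ge0$.

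*Step 1: $h(P)=D[P\|Q]-D[P\|Q']$ is affine in $P$.* Let $\lambda,\lambda'$ be two finitely supported probability measures on distributions, with the same mean $R$. Write $\lambda(h)$ for the average of $h$ under $\lambda$. Choose a rational $\epsilon\in(0,1)$ so small that

$$R_0=\frac{Q-\epsilon R}{1-\epsilon},\qquad R_1=\frac{Q'-\epsilon R}{1-\epsilon}$$

are positive. For $0\le t\le N$ put $Q_t=(1-t/N)Q+(t/N)Q'$, and let $\gamma_t$ give weight $1-t/N$ to $R_0$ and $t/N$ to $R_1$. For $t<N$ put $h_t(P)=D[P\|Q_t]-D[P\|Q_{t+1}]$.

The measure $\epsilon\lambda+(1-\epsilon)\gamma_{t+1}$ has mean $Q_{t+1}$, so by (6) its average of $h_t$ is nonnegative. The measure $\epsilon\lambda'+(1-\epsilon)\gamma_t$ has mean $Q_t$, so its average of $h_t$ is nonpositive. Subtract these inequalities and sum over $t$. Since $\sum_th_t=h$,

$$\epsilon\big(\lambda(h)-\lambda'(h)\big)+\frac{1-\epsilon}{N}\big(h(R_1)-h(R_0)\big)\ge0.$$

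Letting $N\to\infty$ and then exchanging $\lambda$ and $\lambda'$ gives $\lambda(h)=\lambda'(h)$.

Hence the homogeneous extension of $h$ to positive rational vectors is additive, and it extends to a $\mathbb Q$-linear map. So there is a unique real vector $L_{Q,Q'}$ with

$$D[P\|Q]-D[P\|Q']=\sum_sP(s)L_{Q,Q'}(s). \tag{7}$$

By uniqueness,

$$L_{Q,Q''}=L_{Q,Q'}+L_{Q',Q''}. \tag{8}$$

Taking $Q'=\bar P$ in (7) also gives convexity in the first argument:

$$\sum_jm_jD[P_j\|Q]=\sum_jm_jD[P_j\|\bar P]+D[\bar P\|Q]\ \ge\ D[\bar P\|Q]. \tag{9}$$

*Step 2: if $Q(s)=Q'(s)=q<1$, then $L_{Q,Q'}(s)=0$.* Let $P$ be proportional to $Q$ outside $s$, and let $nQ$ and $nQ'$ be integral. Take the $n$-profile of $[P\|Q']$ and average it over the cyclic shifts of the $n(1-q)$ entries that do not belong to $s$. The result is the $n$-profile of $[P\|Q]$.

Thus (9), with reference $u_n$, gives $D[P\|Q]\le D[P\|Q']$. Letting $P(s)\to1$ in (7) gives $L_{Q,Q'}(s)\le0$. Exchanging $Q$ and $Q'$ gives equality.

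*Step 3: identification of $L$.* By Step 2, (8) and the invariance of types under relabeling, on $d\ge2$ letters we can write $L_{Q,Q'}(s)=\Lambda_d(Q(s),Q'(s))$.

Splitting one letter into $r$ equal parts in $P$, $Q$ and $Q'$ changes no type. Compare coefficients in (7) before and after the split. The other letters show that $\Lambda_d=\Lambda$ does not depend on $d$. The split letter shows that $\Lambda(q/r,q'/r)=\Lambda(q,q')$.

Hence $\Lambda(q,q')=\ell(q'/q)$ for a function $\ell$ on the positive rationals, and (8) gives $\ell(xz)=\ell(x)+\ell(z)$. Taking $Q'=P$ in (7),

$$D[P\|Q]=\sum_sP(s)\,\ell\big(P(s)/Q(s)\big).$$

For rational $x>1$, take $P=(x,1)/(1+x)$ and $Q=(1,x)/(1+x)$. Then $0\le D[P\|Q]=\frac{x-1}{x+1}\ell(x)$, so $\ell$ is nondecreasing. Comparing powers of any $x$ with powers of $2$ gives $\ell(x)=\ell(2)\log_2x$. ∎

**Lemma 2.** *Let $\tau$ be a rational type.*

1. *For every nontrivial rational type $e$ there is $\eta>0$ with $e\to\eta\tau+(1-\eta)\mathbf 0$.*
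2. *There is a rational mixture $\omega$ that gives positive weight to $\mathbf 0$ and satisfies $\omega\to\tau$.*

**Proof.** (1) Call a rational type *available* if it has positive weight in some mixture reachable from $e$. Both $e$ and $\mathbf 0$ are available. By dividing the mass of $e$, finitely many available types can be produced together. So if the inputs of a move are available, a small multiple of the move can be performed, and its rational outputs are available. It suffices to show that $\tau$ is available, since everything else can then be erased.

The affinity $\beta[P\|Q]=\sum_s\sqrt{P(s)Q(s)}$ depends only on the type, and $\beta(e)<1$. Let $[P\|Q]$ be available. It equals both $[P\otimes Q\|Q\otimes Q]$ and $[Q\otimes P\|Q\otimes Q]$. A move with rational weights $\epsilon$ and $1-\epsilon$ therefore makes

$$\big[P\otimes Q\ \big\|\ \epsilon P\otimes Q+(1-\epsilon)Q\otimes P\big]$$

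available. Its affinity tends to $\beta[P\|Q]^2$ as $\epsilon\to0$. The infimum $\beta^*<1$ of the available affinities thus satisfies $\beta^*\le(\beta^*)^2$, so it is zero.

Write $\tau=[P'\|Q']$, and fix $\epsilon\in(0,1)$ such that $R=(Q'-\epsilon P')/(1-\epsilon)$ is positive. Take an available type $[P\|Q]$ with small affinity $\beta$. Let $\mathcal E=\{s:P(s)\ge Q(s)\}$, $x=P(\mathcal E)$ and $z=Q(\mathcal E)$. Then $1-x+z=\sum_s\min(P(s),Q(s))\le\beta$.

The equations

$$xK_1+(1-x)K_0=P',\qquad zK_1+(1-z)K_0=R$$

have solutions $K_1,K_0$ whose entries sum to one, and these tend to $P',R$ as $\beta\to0$. For small $\beta$ they are therefore distributions. Let $K$ have rows $K_1$ on $\mathcal E$ and $K_0$ elsewhere. The move with kernel $K$, applied to $\epsilon[P\|Q]+(1-\epsilon)[Q\|Q]$, produces $[P'\|Q']$.

(2) Let $p$ be an $n$-profile of $\tau$, and let $p_0=p,p_1,\dots,p_{n-1}$ be its cyclic shifts. Their mean is $u_n$, so

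$$\frac1n\sum_j[p_j\|p]\ \to\ \frac1n\sum_j[p_j\|u_n]=\tau.$$

The term $j=0$ on the left is trivial. ∎

**Lemma 3.** *Let $\mu,\nu$ be mixtures of mass one, with $\nu$ rational. If $\mathrm{KL}(\mu)>\mathrm{KL}(\nu)$, then $\mu\to\nu$.*

**Proof.** *Step 1: we may assume that $\mu$ is rational.* Let $[P\|Q]$ be a nontrivial type in $\mu$, and put $M=\epsilon P+(1-\epsilon)Q$ for a small $\epsilon>0$. The vectors $P$ and $M$ are linearly independent. Hence $K\mapsto(PK,MK)$ maps the square matrices with unit row sums onto the pairs of vectors with unit sums.

The image of the stochastic matrices is therefore a convex set with nonempty interior in that affine space, and it contains $(P,M)$. So it contains positive rational pairs arbitrarily close to $(P,M)$. For such a pair put $\tau=[PK\|MK]$. One move followed by erasing gives

$$\epsilon[P\|Q]+(1-\epsilon)\mathbf 0\ \to\ \epsilon\tau+(1-\epsilon)\mathbf 0.$$

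Since $Q$ is positive, $\mathrm{KL}(\tau)$ can be made arbitrarily close to $\mathrm{KL}(P\|Q)$.

By (5), any positive amount of $\mathbf 0$ suffices for this conversion. Erase a small fraction of $\mu$ and convert the rest, one type at a time. The result is rational, and its relative entropy still exceeds $\mathrm{KL}(\nu)$.

*Step 2: conversion with a catalyst.* Let $V$ be the real vector space whose basis is the set of nontrivial rational types. View rational mixtures as elements of $V$ by dropping $\mathbf 0$, and extend $\mathrm{KL}$ linearly. The set

$$C=\{\alpha-\kappa:\ \alpha,\kappa\text{ rational mixtures with }\alpha\to\kappa\}\subseteq V$$

is a convex cone.

Fix a nontrivial type $e$ in $\mu$. For every rational $\tau$ we have $\tau\in C$ by erasing, and $e-\eta\tau\in C$ for some $\eta>0$ by Lemma 2(1). Consequently, for each $v\in V$, we have $e+\epsilon v\in C$ for all small $\epsilon>0$. That is, $e$ is an algebraic interior point of $C$.

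We claim that $C$ contains every $v$ with $\mathrm{KL}(v)>0$. If $v\notin C$, the Hahn–Banach separation theorem gives a nonzero linear functional $D$ with $D\ge0$ on $C$ and $D(v)\le0$. This functional satisfies (6). By Lemma 1 it equals $c\cdot\mathrm{KL}$ with $c>0$, so $\mathrm{KL}(v)\le0$. This proves the claim.

Now let $\mu',\nu'$ be rational mixtures of equal mass with $\mathrm{KL}(\mu')>\mathrm{KL}(\nu')$. Then $\mu'-\nu'=\alpha-\kappa$ in $V$ for some rational $\alpha\to\kappa$. The mixtures $\mu'+\kappa$ and $\nu'+\alpha$ have the same nontrivial part and the same mass, so they are equal. Hence

$$\mu'+\kappa\ \to\ \nu'+\kappa. \tag{10}$$

*Step 3: creating and absorbing the catalyst.* Apply Lemma 2(2) to each type in $\nu$. This gives $t>0$ and a rational mixture $\omega'$ with $t\mathbf 0+\omega'\to\nu$. For small $\eta>0$ put

$$\delta=\eta t,\qquad\mu'=(1-\delta)\mu,\qquad\nu'=(1-\eta)\nu+\eta\omega'.$$

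Both $\mu'$ and $\nu'$ have mass $1-\delta$, and $\mathrm{KL}(\mu')>\mathrm{KL}(\nu')$. Moreover $\nu'+\delta\mathbf 0\to\nu$.

Take $\kappa$ from (10). By Lemma 2(1), for large $N$ we have $\delta\mu\to\kappa/N+\rho$ for some mixture $\rho$. Using (5) and then erasing,

$$\mu=\mu'+\delta\mu\ \to\ \mu'+\kappa/N+\rho\ \to\ \nu'+\kappa/N+\rho\ \to\ \nu'+\delta\mathbf 0\ \to\ \nu.\qquad∎$$

**Proof of Theorem 1:**

Condition on $Y=y$ throughout. If $W$ is derived from $(S,B)$, the chain rule and data processing give

$$I(W;A)\le I(W;B)+I(W;A\mid B)\le I(W;B)+I(S;A\mid B).$$

Also $I(S;A\mid B)=I(S;A)+I(S;B\mid A)-I(S;B)$. This proves (3), and hence (2) in the proxy model.

In the imputation model, let $\pi$ be the distribution of $A$. Let $P_a$, $Q_b$ and $R_a$ be the distributions of $S$ given $A=a$, $B=b$ and $A_{\mathrm c}=a$, respectively. The pairs $(A_{\mathrm c},B)$ and $(A,B)$ have the same distribution, so $R_a=\sum_b\Pr[B=b\mid A=a]\,Q_b$.

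By fairness, $R_aK_a=\bar R$ does not depend on $a$. Data processing and convexity of relative entropy give

$$I(W;A)\le\sum_a\pi_a\mathrm{KL}(P_aK_a\|\bar R)\le\sum_a\pi_a\mathrm{KL}(P_a\|R_a)\le\mathbb E\,\mathrm{KL}(P_A\|Q_B).$$

Under Assumption I the last term equals $I(S;A\mid B)=I(S;A)-I(S;B)$. ∎

**Proof of Theorem 2:**

Let $\pi$ be the distribution of $A$. Let $P$ and $P'$ be the matrices whose rows $P_a$ and $P'_a$ are the distributions of $S$ and $S'$ given $A=a$.

*Step 1: the initial and final mixtures.* Let $K^{\mathrm{in}}$ keep the score with probability $1-\theta$, and otherwise redraw it from a fixed distribution. Choose that distribution so that $Q^{\mathrm{in}}=\pi PK^{\mathrm{in}}$ is positive and rational. Put

$$\mu=\sum_a\pi_a[P_aK^{\mathrm{in}}\|Q^{\mathrm{in}}].$$

Then $\mathrm{KL}(\mu)$ is the mutual information of the channel $PK^{\mathrm{in}}$, and it tends to $I(S;A)$ as $\theta\to0$.

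For the target, consider the stochastic block matrix $\big((1-\theta)P'\ \big|\ \theta\,\mathrm{Id}_k\big)$. Its mutual information is $(1-\theta)I(S';A)+\theta H(A)$, where $H$ is entropy. Let $\tilde P=(X\mid Z)$ be a positive rational stochastic matrix sufficiently close to it.

The matrix $K'=Z^{-1}(P'-X)$ has unit row sums and is close to the positive matrix $P'$, so it is a kernel. Let $K^{\mathrm{out}}$ act as the identity on the first block of letters and as $K'$ on the second. Then $\tilde PK^{\mathrm{out}}=P'$. Choose a positive rational $Q^{\mathrm{out}}$ close to $\pi\tilde P$, and put

$$\nu=\sum_a\pi_a[\tilde P_a\|Q^{\mathrm{out}}].$$

With $\theta$ small and the approximations close enough, $\mathrm{KL}(\mu)>\mathrm{KL}(\nu)$.

*Step 2: a schedule of moves.* The relative entropies of rational types are dense in $[0,\infty)$. Choose a rational type $\tau$ with $\mathrm{KL}(\mu)>\mathrm{KL}(\tau)>\mathrm{KL}(\nu)$. By Lemma 3, $\mu\to\tau\to\nu$.

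Represent each mixture in this sequence by a coloring of $[0,1)$ with types. Each input term of a move occupies a finite union of intervals, which the move recolors. Partition $[0,1)$ into intervals $J_a$ of length $\pi_a$, and begin with $J_a$ colored $[P_aK^{\mathrm{in}}\|Q^{\mathrm{in}}]$.

At the stage $\tau$ the coloring is constant. We may therefore apply a single exchange of intervals to all later colorings, and so arrange that $J_a$ ends with the color $[\tilde P_a\|Q^{\mathrm{out}}]$. Call the atoms of the finite partition generated by all the sets involved *parcels*.

Let $n$ be a common denominator of all reference distributions that occur. Take $\xi$ uniform on $[0,1)$ and $\Sigma$ uniform on the permutations of $\{1,\dots,n\}$, independent of each other and of $(A,S)$. Place an individual at relative position $\xi$ in $J_A$. Only finitely many cut points of $\xi$ matter. Let $U$ record $\Sigma$ and the position of $\xi$ among these cut points. Then $G=(A,U)$ determines the parcel, and $\Sigma$ divides each parcel into $n!$ equally likely subgroups.

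*Step 3: realization by interventions.* For each reference distribution $Q$, fix a map $\phi_Q$ from $\{1,\dots,n\}$ to its alphabet with $|\phi_Q^{-1}(s)|=nQ(s)$. For a permutation $\sigma$, let the kernel $E_{Q,\sigma}$ send $s$ to a uniform point of $\sigma(\phi_Q^{-1}(s))$. Let $F_{Q,\sigma}$ be the deterministic kernel $\phi_Q\circ\sigma^{-1}$. Then

$$QE_{Q,\sigma}=u_n,\qquad E_{Q,\sigma}F_{Q,\sigma}=\mathrm{Id}.$$

For any distribution $R$, as $\sigma$ varies, $RE_{Q,\sigma}$ runs through the $n!$ permutations of the $n$-profile of $[R\|Q]$, counted with multiplicity.

We maintain the following invariant: *the score distributions of the subgroups of a parcel are the $n!$ permutations of the $n$-profile of its color.* In particular, the score is uniform on every parcel.

To establish the invariant, use the proxy $B=\Sigma$ and the kernels $K^{\mathrm{in}}E_{Q^{\mathrm{in}},\sigma}$. The output is uniform given each value of $B$, so it is independent of $B$.

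Now consider a move (4). In each parcel belonging to its $j$th input term, relabel the subgroups by permutations so that subgroup $\sigma$ has distribution $P_jE_{Q,\sigma}$. Set $B=\sigma$ on all these subgroups, and $B=*$ on the parcels that the move does not involve. This proxy is a function of $G$.

Given $B=\sigma$, the score has distribution $\bar PE_{Q,\sigma}$. Apply the kernels

$$K_\sigma=F_{Q,\sigma}\,K\,E_{\bar PK,\sigma},\qquad K_*=\mathrm{Id}.$$

The output is uniform given each value of $B$. Subgroup $\sigma$ of a parcel in the $j$th term now has distribution $(P_jK)E_{\bar PK,\sigma}$, so the invariant is preserved.

After the last move, relabel the subgroups of each parcel in $J_a$ so that subgroup $\sigma$ has distribution $\tilde P_aE_{Q^{\mathrm{out}},\sigma}$. Use this label as the proxy and apply $F_{Q^{\mathrm{out}},\sigma}K^{\mathrm{out}}$. Every subgroup of group $a$ receives the distribution $P'_a$. Given any value of the proxy the output has distribution $\pi P'$, so this last step is fair too. ∎

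**Proof of Theorem 3:**

Statement 3 implies statements 1 and 2 by Theorem 1. Conversely, let $\Phi$ be safe in one of the models. It suffices to show that

$$I(S';A')\le I(S;A)\quad\Longrightarrow\quad\Phi(S';A')\le\Phi(S;A).$$

Take the two pairs to be independent, and replace both attributes by $(A,A')$. By (M1) no value changes, so we may assume $A'=A$. Take $Y$ independent of everything else.

If $I(S';A)=0$, a constant proxy and a constant kernel produce the distribution of $(S',A)$, and we are done.

Otherwise, let $S'_\theta$ equal $S'$ with probability $1-\theta$ and be uniform with probability $\theta\in(0,1)$. Its conditional distributions are positive, and by convexity $I(S'_\theta;A)\le(1-\theta)I(S';A)<I(S;A)$. Apply Theorem 2 with target $S'_\theta$. Its steps are interventions in both models, so safety and (M1) give

$$\Phi(S;A)=\Phi(S_0;G)\ge\Phi(S_T;G)=\Phi(S'_\theta;A).$$

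Let $\theta\to0$ and use (M2). ∎

**Proof of Theorem 4:**

(1) Condition on $Y=y$. Put $\alpha(a)=\Pr[S=1\mid A=a]$ and $\bar\alpha(b)=\mathbb E[\alpha(A)\mid B=b]$. By Assumption I, $\bar\alpha(b)=\Pr[S=1\mid B=b]$.

Let $K_b$ output $+1$ with probability $c_b$ on input $-1$, and with probability $c_b+d_b$ on input $+1$. Then $|d_b|\le1$, and fairness says that $c_b+d_b\bar\alpha(b)$ equals a constant $t$. Hence

$$\Pr[W=1\mid A]-t=\mathbb E\big[d_B\big(\alpha(A)-\bar\alpha(B)\big)\,\big|\,A\big].$$

By Jensen's inequality, the variance of the left side is at most $\mathbb E(\alpha(A)-\bar\alpha(B))^2\le\operatorname{Var}\alpha(A)$.

(2) Fix $x\in\mathcal H$, a unit vector $v\in\mathcal H$, and $0<\epsilon<1/\max_a|v_a|$. Note that $\epsilon<1$. Let $Y$ be a fair coin independent of $A$. For small $\theta>0$, let $S$ and $B\in\{-1,+1\}$ be conditionally independent given $(A,Y)$, with

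$$\Pr[S=1\mid Y=y,A=a]=\tfrac12+\tfrac y4+\theta x_a,\qquad\Pr[B=b\mid Y=y,A=a]=\tfrac12(1+b\epsilon v_a).$$

Then $\Pr[S=1\mid Y=y,B=b]=\frac12+\frac y4+b\theta\zeta$, where $\zeta=\epsilon\langle v,x\rangle$.

The two fairness constraints are equivalent to $d_1=d_{-1}=d$ and $c_{-1}-c_1=2d\theta\zeta$. The error is $\frac12-\frac d4$. The linear program therefore selects the largest feasible value, $d=1/(1+2\theta|\zeta|)$. Since $\mathbb E[B\mid A=a]=\epsilon v_a$, the disparity vector changes from $\theta x$ to

$$d\,\theta\,\big(x-\epsilon^2\langle v,x\rangle v\big).$$

Using homogeneity and letting $\theta\to0$ gives $\Psi(x-\epsilon^2\langle v,x\rangle v)\le\Psi(x)$ for all $x$. By iteration and continuity, $\Psi$ does not increase under orthogonal projection onto any hyperplane of $\mathcal H$.

Let $x,x'$ be unit vectors. Since $\dim\mathcal H\ge2$, they are joined by an arc of a great circle, of some angle $\varphi$. Divide the arc into $r$ equal parts. Each division point projects, along a suitable direction in the plane of the arc, to $\cos(\varphi/r)$ times the next. Thus $\cos^r(\varphi/r)\,\Psi(x')\le\Psi(x)$ for large $r$. Letting $r\to\infty$ and exchanging $x$ and $x'$ shows that $\Psi$ is constant on the unit sphere. ∎

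**Proof of Proposition 1:**

Let $(K_a)$ be fair for $A$, with output $W^*$. Define

$$K'_b(\cdot\mid s)=\sum_a\Pr[A=a\mid S=s,B=b]\,K_a(\cdot\mid s),$$

and let $W$ be the output of these kernels. Assumption II implies $Y\perp(A,B)\mid S$, so $\Pr[A=a\mid S,B,Y]=\Pr[A=a\mid S,B]$. Hence $(Y,B,W)$ and $(Y,B,W^*)$ have the same distribution.

Finally, $W^*\perp B\mid(A,Y)$ and $W^*\perp A\mid Y$ together give $W^*\perp B\mid Y$. So $(K'_b)$ is fair for $B$ and has the same expected loss as $(K_a)$. ∎
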